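# On Exchanging Files and Transmissions in Heterogeneous Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous Coded Distributed Computing (CDC), $K$ nodes with unequal storage process $N$ divisible files at communication load $L$. We observe that the three-node solution of Kiamari, Wang and Avestimehr is unchanged when $N$ and $L$ are exchanged, provided that each node keeps missing the same number of files. We ask whether this symmetry holds for all $K$. For every $K\ge3$, it holds when $(K-2)\min\{N,L\}$ is at most the total number of missing files. This gives the exact load in a new high-storage regime. For every $K\ge6$, it fails in general. If one node stores all files, it does hold among linear schemes with linearly coded storage. For linear Map functions, we obtain a six-node system in which storing one XOR of two files achieves load $42$, while every uncoded allocation needs at least $42+\frac1{15}$. The same construction beats every uncoded placement in a five-user caching system, by a margin that does not vanish as the library grows.

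## I. Introduction

In MapReduce-type computing, moving intermediate values between nodes can take much of the execution time. CDC [1] reduces this traffic by mapping each file at several nodes, so that one coded transmission serves several receivers. When the nodes have different storage sizes, the file allocation and the shuffle have to be designed together. Kiamari, Wang and Avestimehr [2] solved this problem for three nodes. Their answer consists of four formulas over seven regimes.

That answer has an unexpected symmetry. Let $u_k$ be the number of files that node $k$ does not store, and let $U=u_1+u_2+u_3$. Then the theorem of [2] says that $N$ files can be shuffled with load $L$ exactly when

$$\min\{N,\;L,\;N+L-U\}\;\ge\;\max\{u_1,\,u_2,\,u_3,\,U/2\}.\tag{1}$$

The right-hand side is the function $g$ that [2] introduces to count coding opportunities. On the left-hand side, the size of the input and the cost of the shuffle play identical roles. Our goal is to understand whether files and transmissions can be exchanged in this way in larger systems.

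We first prove the symmetry for every $K\ge3$ in the range $(K-2)\min\{N,L\}\le\sum_k u_k$, by finding the exact tradeoff there. We then show that it fails for every $K\ge6$. For one vector $(u_k)$, 42 files can be shuffled with load 50, but 50 files cannot be shuffled with load 42 by any allocation and any code.

The obstruction in this example is the requirement that files be stored uncoded. When one node stores everything, a linear scheme can be transposed, which exchanges $N$ and $L$. The transposed scheme may have to store linear combinations of files, and in our example no uncoded allocation can replace them.

Ibrahim, Zewail and Yener [3] studied the corresponding device-to-device caching problem. For general $K$, they found the load when the total storage is at most $2N$, when it is at least $(K-1)N$, and when the smallest storage exceeds a threshold. Our new regime is the mirror image of their first one. Cheng, Yan, Tang and Jiang [4, Theorem 7] exchanged packets and transmissions in placement delivery arrays, a class of XOR caching schemes. Our transposition extends their operation to the linear schemes of [5], in the manner of reciprocity for linear interference alignment [6]. The transposition itself is elementary. The question here is whether the information-theoretic optimum respects it.

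Coding *across* library files is known to help with unequal caches [7], but that gain vanishes as the library grows. Coding *within* files is known to improve decentralized placement [8]. To our knowledge, no earlier scheme for the basic shared-link model with unequal caches beats the best centralized uncoded placement, in worst-case rate, by a margin independent of the library size.

## II. System Model and Main Results

We use the model of [2] with one output function per node. Node $j\in\mathcal K=\{1,\dots,K\}$ wants the vector $v_j=(v_{j,1},\dots,v_{j,N})$, which has one intermediate value for each file. All values are independent and uniform on $T$ bits. Loads and entropies are normalized by $T$.

Node $k$ stores $M_k$ files and computes $v_{j,n}$ for every $j$ and every stored file $n$. It broadcasts an arbitrary function $X_k$ of these values. It must then recover $v_k$ from its computed values and $X=(X_1,\dots,X_K)$. The load is the total length of the messages.

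We call $u_k=N-M_k$ the *deficit* of node $k$, assume $u_1\ge\dots\ge u_K$, and write $U=\sum_k u_k$. A node with zero deficit is *full*.

Files may be split. Formally, take the triples $(N,L,u)$ for which a scheme of load at most $L$ exists, divide them by arbitrary positive integers, and call the points of the closure *achievable*. Since schemes can be run side by side, the achievable triples form a convex cone. Define

$$\mathcal R(u)=\{(N,L):(N,L,u)\text{ is achievable}\},\qquad L^*(N,u)=\min\{L:(N,L)\in\mathcal R(u)\}.$$

Increasing $L$ preserves achievability. So does increasing $N$, because extra files can be stored everywhere. Our question is: *does $(N,L)\in\mathcal R(u)$ imply $(L,N)\in\mathcal R(u)$?*

For $K=3$, substituting $\sum_kM_k=3N-U$ in [2, Theorem 1] gives

$$L^*=\max\{\tfrac32U-N,\;u_1+U-N,\;\tfrac12U,\;u_1\}\quad\text{for }N\ge\max\{u_1,\tfrac12U\},$$

which is (1). The homogeneous tradeoff of [1] is also symmetric, since its corner points are $(N,L)=\big(\frac U{K-r},\frac Ur\big)$ for $r=1,\dots,K-1$.

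We also consider *linear storage*. Suppose that each Map function is $\mathbb F_2$-linear and is the same for all files. A node that stores $M_k$ independent XORs of files then computes $G_kv_j$ for every $j$, where $G_k$ is a binary $M_k\times N$ matrix of rank $M_k$. When node $K$ is full, a *linear scheme* consists of linear storage and a single message

$$X=\sum_{j<K}E_jv_j,\qquad E_j\in\mathbb F_2^{L\times N},$$

sent by node $K$. Let $\mathcal R_{\rm lin}(u)$ be the resulting region. The notations $\mathcal R$ and $L^*$ always refer to uncoded storage.

### A. Main Results

Define $\kappa=\binom{K-1}2$, $\rho=\max\{u_1,\frac U{K-1}\}$, and $W=\max_{0\le l\le K-2}W_l$, where

$$W_l=\sum_{k\le l}(K-k)u_k+\frac{K-l}2\sum_{k>l}u_k.$$

**Theorem 1:** Let $K\ge3$. Every $(N,L)\in\mathcal R(u)$ has $\min\{N,L\}\ge\rho$. For $\rho\le x\le\frac U{K-2}$,

$$(x,y)\in\mathcal R(u)\iff(y,x)\in\mathcal R(u)\iff y\ge W-\kappa x.$$

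In particular,

$$L^*(N,u)=\max\Big\{\rho,\;\frac{W-N}\kappa\Big\}\tag{2}$$

whenever the right-hand side is at most $\frac U{K-2}$.

For $K\ge6$, let $u^\circ=(30,27,27,21,21,0,\dots,0)$.

**Theorem 2:** For every $K\ge6$, the region $\mathcal R(u^\circ)$ is not symmetric. Specifically,

$$L^*(42,u^\circ)=50,\qquad L^*(50,u^\circ)\ge42+\tfrac1{15}.$$

**Theorem 3:**

(a) For every $K$ and every $u$ with $u_K=0$, the region $\mathcal R_{\rm lin}(u)$ is symmetric.

(b) For $N=50$ and deficits $u^\circ$, the minimum load with linear storage and an arbitrary shuffle is exactly $42$. It is achieved by an allocation in which one node stores one XOR of two files and everything else is uncoded.

*Proof:* Section III gives the schemes, and Section IV gives the lower bounds. ∎

**Remark 1.** The case $N\le\frac U{K-2}$ of Theorem 1 means $\sum_kM_k\le2N$, and its formula appears in [3, Theorem 5]. Formula (2) is the new half. For example, take $N=408$ and storage sizes $(310,312,315,348,352,354)$. Then $U=457$, $\rho=98$, $W=1408$ and $\kappa=10$, so $L^*=100$. This system lies outside all three general-$K$ regimes of [3], which in our notation are $U\ge(K-2)N$, $U\le N$, and $u_1\le\frac U{K-1}$.

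**Remark 2.** The failure does not require a full node. For $K=6$ and $0<\delta<\frac15$, let $u=(30,27,27,21-\delta,21-\delta,2\delta)$. Theorem 2 and Lemma 2 below give $(42,50)\in\mathcal R(u)$, while inequality (9) excludes $(50,42)$.

## III. The Achievability of Theorems 1–3

We begin with the smallest example, $u=(1,1,0)$. With one file, nodes 1 and 2 store nothing, and node 3 sends the two values $v_{1,1}$ and $v_{2,1}$. With two files, nodes 1 and 2 store files 2 and 1, respectively, and node 3 sends the single value $v_{1,1}\oplus v_{2,2}$. The encoding matrices of these two schemes are transposes of each other. The following lemma shows that this is a general operation.

**Lemma 1:** Let $u_K=0$. A linear scheme with parameters $(N,L,u)$ yields a linear scheme with parameters $(L,N,u)$. If each node $k$ in the first scheme decodes using only $u_k$ of the $L$ transmitted symbols, then the second scheme has uncoded storage.

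*Proof:* We claim that a linear scheme is equivalent to binary matrices $P_k$, $E_k$, $D_k$, for $k<K$, of sizes $N\times u_k$, $L\times N$, $u_k\times L$, such that

$$D_kE_jP_k=\begin{cases}I&j=k,\\0&j\ne k.\end{cases}\tag{3}$$

Here the columns of $P_k$ form a basis of $\ker G_k$. This is a form of the rank condition in [5, Theorem 2].

Given a scheme, set $v_j=P_kz_j$ for all $j$. All values computed by node $k$ are then zero, so $z_k$ is determined by $X=\sum_jE_jP_kz_j$. Since $X$ is linear in the $z_j$, there is a matrix $D_k$ with $z_k=D_kX$. This gives (3).

Conversely, suppose (3) holds, and choose $G_k$ whose kernel is the column space of $P_k$. For $j\ne k$, the matrix $D_kE_j$ vanishes on $\ker G_k$, so node $k$ can compute $D_kE_jv_j$. It subtracts these terms from $D_kX$ and obtains $D_kE_kv_k$. Together with $G_kv_k$, this determines $v_k$, because $D_kE_k$ is injective on $\ker G_k$.

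Now transpose (3). The matrices $P_k'=D_k^{\mathsf T}$, $E_k'=E_k^{\mathsf T}$, $D_k'=P_k^{\mathsf T}$ satisfy (3) with $N$ and $L$ exchanged.

If node $k$ uses only $u_k$ symbols, we can choose $D_k$ to be zero outside the corresponding columns. Since $D_k$ has rank $u_k$, the column space of $P'_k$ is then a coordinate subspace. Node $k$ simply stores the files outside those coordinates. ∎

This proves Theorem 3(a). The next lemma lets us use such schemes when no node is full.

Choose $\theta\ge u_{K-1}$ with $\sum_{k<K}\max\{u_k,\theta\}=U$. This is possible because the sum equals $U-u_K$ at $\theta=u_{K-1}$. Define

$$\hat u_k=\max\{u_k,\theta\}\quad(k<K),\qquad \hat u_K=0,$$

and let $l\le K-2$ be the number of deficits that exceed $\theta$.

**Lemma 2:** We have $\mathcal R(\hat u)\subseteq\mathcal R(u)$. Moreover, $\hat u_1=\rho$ and $\sum_{k<K}(K-k)\hat u_k=W_l$.

*Proof:* The choice of $\theta$ gives $\sum_{k>l}u_k=(K-l-1)\theta$, and both identities follow. If $\theta=0$, then $\hat u=u$. Otherwise, for $j>l$, let $\hat u^{(j)}$ be $\hat u$ with coordinates $j$ and $K$ swapped. Then

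$$u=\sum_{j>l}\Big(1-\frac{u_j}\theta\Big)\hat u^{(j)},$$

and the weights are nonnegative and sum to one. Relabeling the nodes preserves achievability, so the inclusion follows by convexity. ∎

### A. The Range $\rho\le x\le U/(K-2)$ (Theorem 1)

By Lemma 2, it suffices to treat the deficits $\hat u$. By scaling and closure, we may assume that all parameters are integers.

We use the small-memory scheme of [9, Theorem 2] with $x$ files. The storage sizes $m_k=x-\hat u_k$, for $k<K$, are nonnegative and nondecreasing. Their sum is $(K-1)x-U\le x$, so these nodes can store disjoint sets of files.

For each pair $i<j<K$, node $K$ sends $m_i$ XORs. Each combines a value wanted by $j$ from a file of $i$ with a value wanted by $i$ from a file of $j$, and no value is used twice. All remaining values are sent uncoded. The load is

$$U-\sum_{i<K}(K-1-i)m_i=\sum_{i<K}(K-i)\hat u_i-\kappa x\le W-\kappa x.$$

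Node $k$ decodes from exactly $\hat u_k$ symbols. By Lemma 1, the transposed scheme also has uncoded storage. Hence both $(x,y)$ and $(y,x)$ are achievable for all $y\ge W-\kappa x$.

### B. Fifty Files with Load 42 (Theorem 3(b))

Node 6 is full and sends all symbols. Nodes $7,\dots,K$ need nothing. Name the 50 files

$$b_{k,t}\quad(2\le k\le5,\ 1\le t\le5),\qquad p_i,\ p_i',\ q_i,\ q_i',\ z_i\quad(1\le i\le6).$$

Let $c_i=z_i$ for $i\le5$, and let $c_6=z_6\oplus p_6$. The allocation is as follows. Its only coded item is $c_6$.

| Node | Stored items | Number |
|---|---|---|
| 1 | all $b_{k,t}$ | 20 |
| 2 | all $b_{2,t},\ q_i,\ q_i',\ c_i$ | 23 |
| 3 | all $b_{3,t},\ p_i,\ p_i',\ z_i$ | 23 |
| 4 | all $b_{4,t},\ p_i,\ p_i',\ q_i,\ q_i'$ | 29 |
| 5 | all $b_{5,t},\ p_i',\ q_i,\ q_i'$, together with $p_1,\dots,p_5$ and $z_6$ | 29 |

The deficits are $u^\circ$. Write $v_j(w)$ for the intermediate value of function $j$ on item $w$.

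**First group (12 symbols).** For $i=1,\dots,6$, send

$$v_2(p_i)\oplus v_3(q_i)\oplus v_4(c_i),\qquad v_2(p_i')\oplus v_3(q_i')\oplus v_5(c_i).\tag{4}$$

In each symbol, each of the three receivers can compute the two terms meant for the others. Therefore:

- Node 2 obtains its values on all $p_i$ and $p_i'$, and then $v_2(z_6)=v_2(c_6)\oplus v_2(p_6)$.
- Node 3 obtains its values on all $q_i$ and $q_i'$.
- Node 4 obtains all $v_4(c_i)$. It stores $p_6$, so it obtains all $v_4(z_i)$.
- Node 5 obtains all $v_5(c_i)$. It stores $z_6$, so it obtains its values on $z_1,\dots,z_5$ and $p_6$.

**Second group (30 symbols).** For $2\le j<k\le5$ and $t=1,\dots,5$, send

$$v_j(b_{k,t})\oplus v_k(b_{j,t})\oplus v_1(w_{jk,t}),\tag{5}$$

where the files $w_{jk,t}$ are as follows.

| $jk$ | $w_{jk,1},\dots,w_{jk,5}$ |
|---|---|
| 23 | $z_1,z_2,z_3,z_4,z_5$ |
| 24 | $q_1,q_2,q_3,q_4,q_5$ |
| 25 | $q'_1,q'_2,q'_3,q'_4,q'_5$ |
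| 34 | $p_1,p_2,p_3,p_4,p_6$ |
| 35 | $p'_1,p'_2,p'_3,p'_4,z_6$ |
| 45 | $p_5,p'_5,p'_6,q_6,q'_6$ |

Every file in row $jk$ is stored at both $j$ and $k$. Thus each of nodes $2,\dots,5$ obtains its 15 missing values on the $b$-files. Node 1 stores all $b$-files, and the table lists each of its 30 missing files once. Every node therefore decodes, and the load is 42.

**Remark 3.** To see the role of the XOR, suppose that index 6 were treated like the other indices. Six files $z_i$ would then be stored at nodes 2 and 3 but not at nodes 4 and 5, while row 23 has only five places. The XOR lets nodes 4 and 5 miss different files, with node 2 canceling both of their terms in (4) from one stored item. This allows $z_6$ to move to row 35.

### C. Forty-Two Files with Load 50 (Theorem 2)

In (4) and (5), nodes $1,\dots,5$ use $30$, $12+15$, $12+15$, $6+15$ and $6+15$ symbols, respectively. These numbers equal their deficits. By Lemma 1, the transposed scheme has uncoded storage, so it applies to arbitrary Map functions. Hence $(42,50)\in\mathcal R(u^\circ)$.

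## IV. Converse of Theorems 1–3

The bounds below are homogeneous linear inequalities in $(N,L,u)$. It therefore suffices to prove them for individual schemes. Subsections A–D concern uncoded storage, and Subsection E also allows coded storage.

For nonempty $\mathcal S\subseteq\mathcal K$, let $a_{\mathcal S}$ be the number of files stored at exactly the nodes of $\mathcal S$. Let $u_{ij}$ and $u_{ijk}$ count the files missing from all the indicated nodes. For $\mathcal T\subseteq\mathcal K$, let $Y_{\mathcal T}$ consist of all values that are wanted or computed by nodes outside $\mathcal T$. Define

$$f(\mathcal T)=H(X|Y_{\mathcal T}),\qquad r_k(\mathcal T)=H(X_k|Y_{\mathcal T}),\qquad d(\mathcal T)=\sum_{\mathcal S\subseteq\mathcal T}a_{\mathcal S}.$$

The next lemma collects the arguments of [1, Lemma 1] and [2, Lemma 2] in the form that we need.

**Lemma 3:** For $k\in\mathcal T$:

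(a) $f(\mathcal T)\le\sum_{j\in\mathcal T}r_j(\mathcal T)$.

(b) $f(\mathcal T)\ge r_k(\mathcal T)+d(\mathcal T\setminus k)+f(\mathcal T\setminus k)$.

(c) $r_k(\mathcal T)\ge(|\mathcal T|-1)\,a_{\{k\}}$.

(d) $f(\mathcal T)\ge\sum_{\mathcal S\subseteq\mathcal T}a_{\mathcal S}\,(|\mathcal T|-|\mathcal S|)/|\mathcal S|$.

*Proof:* Part (a) holds because $Y_{\mathcal T}$ determines the messages of all nodes outside $\mathcal T$.

For (b), let $C_k$ be the values computed at node $k$. They determine $X_k$, and together with $X$ they determine $v_k$. Hence

$$f(\mathcal T)-r_k(\mathcal T)\ge H(X|C_k,Y_{\mathcal T})=H(v_k|C_k,Y_{\mathcal T})+H(X|v_k,C_k,Y_{\mathcal T}).$$

The last two terms are $d(\mathcal T\setminus k)$ and $f(\mathcal T\setminus k)$.

For (c), consider the values wanted by $\mathcal T\setminus k$ from the files stored only at node $k$. Condition on all other values, which include $Y_{\mathcal T}$. This fixes the messages and computed values of all nodes other than $k$. So $X_k$ must determine these $(|\mathcal T|-1)a_{\{k\}}$ values.

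For (d), use induction on $t=|\mathcal T|$, the case $t=1$ being trivial. Summing (b) over $k\in\mathcal T$ and using (a) gives

$$(t-1)f(\mathcal T)\ge\sum_{k\in\mathcal T}\big[d(\mathcal T\setminus k)+f(\mathcal T\setminus k)\big]\ge\sum_{\mathcal S\subseteq\mathcal T}a_{\mathcal S}\,(t-|\mathcal S|)\,\frac{t-1}{|\mathcal S|}.\qquad∎$$

Write $r_k=H(X_k)$ and $\Lambda=\sum_kr_k\le L$. Parts (a) and (b) with $\mathcal T=\mathcal K$ give

$$0\le f(\mathcal K\setminus i)\le\Lambda-r_i-u_i.\tag{6}$$

### A. Converse for Theorem 1: $\min\{N,L\}\ge\rho$

Inequality (6) gives $L\ge u_1$, and its sum over $i$ gives $(K-1)L\ge U$. Clearly $N\ge u_1$. Every file is stored somewhere, so $(K-1)N\ge U$.

### B. Converse for Theorem 1: $L+\kappa N\ge W$

Fix $l\le K-2$, and let $\mathcal G=\{l+1,\dots,K\}$ and $\gamma=K-l$. Starting from $L\ge f(\mathcal K)$, remove nodes $1,\dots,l$ in turn using Lemma 3(b) and (c). Then apply (d) to $\mathcal G$. This gives $L\ge\sum_{\mathcal S}a_{\mathcal S}\varphi(\mathcal S)$, where, with $k=\min\mathcal S$ and $s=|\mathcal S|$,

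$$\varphi(\mathcal S)=\begin{cases}K-1&k\le l,\ s=1,\\ k-1&k\le l,\ s\ge2,\\ l+\gamma/s-1&k>l.\end{cases}$$

Let $\lambda_j$ be the coefficient of $u_j$ in $W_l$. Every $\lambda_j$ is at least $\gamma/2$, and $\sum_j\lambda_j=\kappa+K-1+\gamma/2$. We claim that

$$\varphi(\mathcal S)+\sum_{j\in\mathcal S}\lambda_j\ge K-1+\frac\gamma2.$$

The first case is immediate. In the second, $\varphi(\mathcal S)+\lambda_k=K-1$, and another member of $\mathcal S$ contributes at least $\gamma/2$. The third follows from $\frac1s+\frac s2\ge\frac32$ for positive integers $s$.

Thus $\varphi(\mathcal S)+\kappa\ge\sum_{j\notin\mathcal S}\lambda_j$. Summing over all files gives $L+\kappa N\ge W_l$.

### C. Converse for Theorem 1: $N+\kappa L\ge W$

The idea is that a small load forces the nodes' sets of missing files to overlap little, which requires many files.

Fix a node $i$ and a nonempty set $\mathcal J\subseteq\mathcal T=\mathcal K\setminus i$. Lemma 3(b) gives $u_{ij}\le f(\mathcal T)-r_j(\mathcal T)$ for $j\in\mathcal J$. Lemma 3(a) gives $\sum_{j\in\mathcal J}r_j(\mathcal T)\ge f(\mathcal T)-\sum_{j\in\mathcal T\setminus\mathcal J}r_j$. Combining these with (6), we obtain

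$$\sum_{j\in\mathcal J}u_{ij}\le(|\mathcal J|-1)(\Lambda-r_i-u_i)+\sum_{j\notin\mathcal J\cup\{i\}}r_j.\tag{7}$$

Keep $l$, $\mathcal G$ and $\gamma$ as above, and put $\Lambda_0=\sum_{j\le l}r_j$. For $i\le l$, use (7) with $\mathcal J=\{i+1,\dots,K\}$ and weight 1. For $i\in\mathcal G$, use it with $\mathcal J=\mathcal G\setminus i$ and weight $\frac12$. Every pair receives total weight one, so

$$\sum_{i<j}u_{ij}\le\sum_{i\le l}\Big[(K-1-i)(\Lambda-r_i-u_i)+\sum_{j<i}r_j\Big]+\frac{\gamma-2}2\Big[(\gamma-1)\Lambda+\Lambda_0-\sum_{i\in\mathcal G}u_i\Big]+\frac\gamma2\Lambda_0.$$

The coefficients of $\Lambda$ sum to $\kappa$. For each $j\le l$, the remaining coefficient of $r_j$ is

$$-(K-1-j)+(l-j)+(\gamma-1)=0.$$

The deficit terms sum to $U-W_l$. Therefore $\sum_{i<j}u_{ij}\le\kappa L+U-W_l$.

On the other hand, a file missing from $t$ nodes contributes $t-\binom t2\le1$ to $U-\sum_{i<j}u_{ij}$. Hence $N\ge U-\sum_{i<j}u_{ij}\ge W_l-\kappa L$. This completes the proof of Theorem 1.

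### D. Converse for Theorem 2: $L^*(50,u^\circ)\ge42+\frac1{15}$

Three applications of Lemma 3(b) give the acyclic bound [9], [10]: for distinct nodes $a,b,c$,

$$L\ge u_a+u_{ab}+u_{abc}.\tag{8}$$

We add ten instances of (8), with total weight 30:

- weight 5 on each of the orders $(1,2,4),(1,2,5),(1,3,4),(1,3,5)$;
- weight 2 on each of $(2,3,4),(2,3,5),(3,2,4),(3,2,5)$;
- weight 1 on each of $(4,5,1),(5,4,1)$.

Consider a file missing from $i$ nodes of $\{1\}$, $j$ nodes of $\{2,3\}$, and $k$ nodes of $\{4,5\}$. It contributes $20i+4j+k+\psi$ to the right-hand side, where

$$\psi=10ij+5ijk+(8+4k)\,\mathbf 1(j=2)+2(1+i)\,\mathbf 1(k=2).$$

The following table verifies that $\psi\ge16i+14j+4k-20$ in all cases.

| $(i,j)$ | $\psi$ for $k=0,1,2$ | $16i+14j+4k-20$ |
|---|---|---|
| $(0,0)$ | $0,\ 0,\ 2$ | $-20,\ -16,\ -12$ |
| $(0,1)$ | $0,\ 0,\ 2$ | $-6,\ -2,\ 2$ |
| $(0,2)$ | $8,\ 12,\ 18$ | $8,\ 12,\ 16$ |
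| $(1,0)$ | $0,\ 0,\ 4$ | $-4,\ 0,\ 4$ |
| $(1,1)$ | $10,\ 15,\ 24$ | $10,\ 14,\ 18$ |
| $(1,2)$ | $28,\ 42,\ 60$ | $24,\ 28,\ 32$ |

Summing over all files gives

$$30L+20N\ge36u_1+18(u_2+u_3)+5(u_4+u_5).\tag{9}$$

For $u^\circ$ the right-hand side is $2262$. With $N=50$, we obtain $L\ge1262/30=42+\frac1{15}$.

### E. Converse for Theorems 2 and 3(b): $N+L\ge92$

It remains to show that the two schemes for $u^\circ$ are optimal in their respective models. One symmetric inequality covers both. For equal deficits, it is the middle segment of the four-user caching tradeoff, which was established for large libraries in [11].

**Lemma 4:** Let $K\ge4$. Suppose that the local knowledge of node $k$ is $(\sigma_k(v_j))_{j\in\mathcal K}$, where $\sigma_k$ is any function with $H(\sigma_k(v_1))\le N-u_k$. Then every shuffle satisfies

$$3(N+L)\ge4u_1+3u_2+2u_3+u_4.$$

*Proof:* For $A\subseteq\{1,2,3,4\}$, let $\sigma_A=(\sigma_k)_{k\in A}$ and $e_A=H(v_1|\sigma_A(v_1))$. Thus $e_k\ge u_k$. For $1\le m\le5$, define

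$$h_m(A)=H\big(X\,\big|\,(v_j)_{j<m\text{ or }j>4},\ (\sigma_A(v_j))_{m\le j\le4}\big).$$

Then $L\ge h_m(A)\ge h_{m+1}(A)\ge0$ for $m\le4$. Conditioning further on the local knowledge of node $m$ and decoding $v_m$ gives

$$h_m(A)\ge e_{A\cup m}+h_{m+1}(A\cup m).\tag{10}$$

For any $Z,Z'$, submodularity of entropy gives

$$H(X|Z)+H(X|Z')\ge H(X)+H(X|Z,Z')-I(Z;Z').$$

Apply this conditionally on $(v_j)_{j<m\text{ or }j>4}$. Since the vectors are independent and identically distributed, we obtain

$$h_m(A)+h_m(B)\ge h_m(\emptyset)+h_m(A\cup B)-(5-m)(N-e_A-e_B+e_{A\cup B}).\tag{11}$$

By (10) and monotonicity,

$$L\ge e_1+e_{12}+h_3(12),\qquad L\ge e_1+h_3(1),\qquad L\ge e_2+h_3(2).$$

Add these and apply (11) to $h_3(1)+h_3(2)$:

$$3L\ge4e_1+3e_2-e_{12}-2N+2h_3(12)+h_3(\emptyset).\tag{12}$$

Bound one copy of $h_3(12)$ below by $e_{123}$ and the other by $h_4(12)$. Using (10) and (11) again,

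$$\begin{aligned}2h_3(12)+h_3(\emptyset)&\ge e_{123}+e_3+h_4(12)+h_4(3)\\&\ge e_{123}+e_3+h_4(\emptyset)-(N-e_{12}-e_3+e_{123})\\&\ge e_{12}+2e_3+e_4-N.\end{aligned}$$

Substituting this into (12) proves the lemma. ∎

Lemma 4 applies to both uncoded and linear storage. For $u^\circ$ it gives $N+L\ge92$. The schemes in Sections III-B and III-C meet this bound, which completes the proofs of Theorems 2 and 3.

## V. Coded Caching with Arbitrarily Large Libraries

In shared-link coded caching, a server fills the users' caches from a library of equal-size files. Each user then requests one file, and the server answers with one broadcast. The rate is the worst-case broadcast length, measured in files. There are no Map functions, so coded storage needs no linearity assumption.

**Corollary 1:** Consider five users whose caches hold the fractions $(20,23,23,29,29)/50$ of a library of $D\ge5$ files. A placement that codes within each file achieves rate $630/750$. Every uncoded placement, with any delivery scheme, has rate at least $631/750$.

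*Proof:* Split each library file into 50 packets and apply the allocation of Section III-B to each file. With $v_j$ equal to the file requested by user $j$, the symbols (4) and (5) satisfy every demand. The rate is $42/50$.

For an uncoded placement, let $u_A(n)$ be the fraction of library file $n$ cached by no user in $A$. For distinct demands $(n_1,\dots,n_5)$, the acyclic bound [10] says that the rate is at least

$$u_a(n_a)+u_{ab}(n_b)+u_{abc}(n_c).$$

Averaging over these demands gives (8) for the corresponding fractions of the whole library. The count in Section IV-D, applied to the bits of the library, then gives (9) with $N=1$ and $u_k\ge u_k^\circ/50$. So the rate is at least $1262/1500$. ∎

## VI. Conclusion

We studied a symmetry between the number of files and the communication load that is implicit in the three-node solution of heterogeneous CDC. It holds for every $K\ge3$ when $(K-2)\min\{N,L\}\le U$, where it yields a new exact load formula. It fails in general for every $K\ge6$. With a full node, it holds among linear schemes with linear storage, and such storage can be strictly better than every uncoded allocation.

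The gap that we prove is small, and we have not determined $L^*(50,u^\circ)$ exactly. We have also not treated $K=4$ and $K=5$ outside the range of Theorem 1. A natural next question is whether linear storage restores the symmetry when no node is full.

## References

[1] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," arXiv:1604.07086.

[2] M. Kiamari, C. Wang, and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196.

[3] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.

[4] M. Cheng, Q. Yan, X. Tang, and J. Jiang, "Coded caching schemes with low rate and subpacketizations," arXiv:1703.01548.

[5] M. Cheng, J. Li, X. Tang, and R. Wei, "Linear coded caching scheme for centralized networks," arXiv:1810.06017.

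[6] K. Gomadam, V. R. Cadambe, and S. A. Jafar, "A distributed numerical approach to interference alignment and applications to wireless interference networks," *IEEE Trans. Inf. Theory*, 2011.

[7] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Benefits of coded placement for networks with heterogeneous cache sizes," arXiv:1811.04067.

[8] H. Reisizadeh, M. A. Maddah-Ali, and S. Mohajer, "Erasure coding for decentralized coded caching," in *Proc. IEEE ISIT*, 2018.

[9] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Coded caching for heterogeneous systems: An optimization perspective," arXiv:1810.08187.

[10] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," arXiv:1511.02256.

[11] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.
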